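# The critical coupling for the Logarithmic Sobolev inequality on a chain of Heisenberg groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spins in the Heisenberg group on the lattice $\mathbb Z$, with energy $\sum_i d(x_i)^p+J\sum_i d(x_i,x_{i+1})^p$, where $d$ is the Carnot–Carathéodory distance, $p\ge2$ and $J>0$. For $q$ conjugate to $p$, we prove that the translation invariant Gibbs measure satisfies the $q$ Log-Sobolev inequality if and only if $J<2^{-p}$. At the critical coupling every finite dimensional marginal still satisfies the inequality. For Euclidean spins the inequality holds at every coupling.

## 1. Introduction

Papageorgiou [Pa1] studied the $q$ Logarithmic Sobolev inequality (LSq) for chains of spins in the Heisenberg group, assuming that the coupling is sufficiently small. For the usual chains of real spins no such assumption is needed. We ask whether the Heisenberg group really requires it, in the simplest model with a left invariant interaction. It does, and we compute the exact threshold.

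This section collects the definitions and the earlier results that we use.

### 1.1 (LSq) on the Heisenberg group

***The group.*** We write $\mathbb H=\mathbb C\times\mathbb R$, with
$$(z,t)(z',t')=\big(z+z',\,t+t'+\tfrac12\operatorname{Im}(\bar zz')\big),$$
identity $e$, Lebesgue measure $dx$ and dilations $\delta_R(z,t)=(Rz,R^2t)$. For $z=z_1+\mathrm iz_2$, the sub-gradient $\nabla=(X_1,X_2)$ consists of the left invariant fields $X_1=\partial_{z_1}-\frac12z_2\partial_t$ and $X_2=\partial_{z_2}+\frac12z_1\partial_t$. We identify $\nabla f$ with $X_1f+\mathrm iX_2f$.

***The distance.*** The Carnot–Carathéodory distance is $d(x,y)=d(x^{-1}y)$, where $d(x)=d(e,x)$. We put $B_R=\{d\le R\}$. Let
$$m(\theta)=\frac{\theta-\sin\theta\cos\theta}{\sin^2\theta},$$
an increasing bijection of $(-\pi,\pi)$ onto $\mathbb R$. Off the centre $\{z=0\}$ the function $d$ is smooth. If $4t=|z|^2m(\theta)$, then (see [B-G-G], [Mo])
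$$d(z,t)=\frac{\theta}{\sin\theta}|z|,\qquad \nabla d(z,t)=e^{\mathrm i\theta}\frac z{|z|},\qquad \partial_td(z,t)=\frac{2\sin\theta}{|z|}.\tag{1.1}$$
Moreover, in the sense of distributions ([H-Z], [I-P1, Proposition 2.7]),
$$(X_1^2+X_2^2)\,d\le K_0/d.\tag{1.2}$$

***The inequality.*** Let $1<q\le2$. A probability measure $\mathfrak m$ on a product of copies of $\mathbb H$ satisfies (LSq) with constant $\mathfrak C$ if
$$\mathfrak m\Big(|f|^q\log\frac{|f|^q}{\mathfrak m|f|^q}\Big)\le\mathfrak C\,\mathfrak m|\nabla f|^q,\qquad |\nabla f|^q:=\sum_i|\nabla_if|^q,$$
for all bounded Lipschitz functions of finitely many spins. "Lipschitz" always refers to $d$. By mollification, smooth test functions give the same inequality.

Lebesgue measure satisfies the $L^q$ Poincaré inequality on $B_R$, hence on $B_R^n$, and a Sobolev inequality on $\mathbb H^n$ [V-SC-C]. By Jensen's inequality, the latter gives
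$$\int|u|^q\log\frac{|u|^q}{\int|u|^qdx}\,dx\le C\int(|\nabla u|^q+|u|^q)\,dx.\tag{1.3}$$
From these facts Hebisch and Zegarlinski derived the following U-bound criterion.

**Theorem 1.1** ([H-Z, Theorems 3.1 and 4.1]). *Let $\mathfrak m=e^{-W}dx$ be a probability measure on $\mathbb H^n$ with $W$ locally Lipschitz. Let $\eta\geq 0$ be continuous and tend to infinity at infinity. Suppose that $|W|+|\nabla W|^q\le C\eta$ and that*
$$\mathfrak m(|g|^q\eta)\le C\,\mathfrak m(|\nabla g|^q+|g|^q)$$
*for all test functions $g$. Then $\mathfrak m$ satisfies (LSq).*

They deduced (LSq) for the measure proportional to $e^{-d^p}dx$, with $p\geq2$ and $q$ conjugate. They also showed that (LSq) fails when $d$ is replaced by a smooth homogeneous norm, because the sub-gradient of such a norm vanishes on the centre.

### 1.2 Infinite dimensional setting

***Earlier results.*** In one dimension the Log-Sobolev inequality holds at every temperature for compact spins with smooth finite range interactions [Z1]. The same is true for real spins with quadratic interactions and suitably convex phases ([Z2], [M-N]).

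For Heisenberg spins, Inglis and Papageorgiou [I-P1] proved (LSq) at weak coupling, starting from a one site inequality that is uniform in the boundary conditions. In [Pa1] it is enough that the boundary free one site measure satisfies (LSq) and that the interaction obeys $|\nabla V|^q\le aV+b$. At weak coupling, (LSq) for the Gibbs measure is then shown to be equivalent to (LSq) for its five site marginal, called condition (C1).

For $q=2$ and interactions of quadratic growth, [Pa2] dispenses with (C1), again for an unspecified small coupling. Further classes of interactions appear in [I-P2] and [K-P], and spectral gap inequalities in [BD-Q-Z-Z]. We know of no earlier sharp threshold for these systems.

***The model.*** Throughout, $p\ge2$, $p'=p/(p-1)$, $p'\le q\le2$ and $J>0$. Put $V(x,y)=Jd(x,y)^p$. For finite $\Lambda\subset\mathbb Z$, let $\mathbb E^\Lambda$ be the probability measure proportional to $e^{-H^\Lambda}dx_\Lambda$, where
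$$H^\Lambda=\sum_{i\in\Lambda}d(x_i)^p+\sum_{\{i,j\}\cap\Lambda\neq\emptyset,\ i\sim j}V(x_i,x_j).\tag{1.4}$$
Each edge is counted once, and the spins outside $\Lambda$ are held fixed. For $q=p'$ the model satisfies both assumptions of [Pa1] on the phase and the interaction.

***The Gibbs measure.*** Let $\mu(dx)=e^{-d(x)^p}dx$. The strictly positive kernel $e^{-V}$ defines a self-adjoint Hilbert–Schmidt operator on $L^2(\mu)$. By Jentzsch's theorem, its norm $\lambda$ is a simple, strictly dominant eigenvalue, with a normalised eigenfunction $\psi>0$. Let $\nu$ be the law of the stationary reversible Markov chain with kernel
$$P(x,dy)=\frac{e^{-V(x,y)}\psi(y)}{\lambda\psi(x)}\,\mu(dy).$$
Its marginal on $n$ consecutive sites is
$$\nu_n(dx)=\lambda^{1-n}\psi(x_1)\psi(x_n)\prod_{i=1}^{n-1}e^{-V(x_i,x_{i+1})}\prod_{i=1}^n\mu(dx_i).\tag{1.5}$$
Thus $\nu\mathbb E^\Lambda=\nu$ for every finite $\Lambda$. This is the unique translation invariant Gibbs measure [Ge, Chapter 10], and its correlations decay exponentially for every $J$.

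## 2. Main results

**Theorem 2.1.** *Let $p\ge2$, $p'\le q\le2$ and $J>0$.*

*(a) If $J<2^{-p}$, then $\nu$ satisfies (LSq).*

*(b) If $J>2^{-p}$, then $\nu$ does not satisfy (LSq).*

*(c) Let $q=p'$. Then (LSq) also fails at $J=2^{-p}$, and for $J<2^{-p}$ its constant obeys*
$$\mathfrak C\ge\Big(\frac{q-1}{1-2^pJ}\Big)^q.$$

For example, the chain with energy $\sum d(x_i)^2+J\sum d(x_i,x_{i+1})^2$ satisfies the classical Log-Sobolev inequality exactly when $J<1/4$. With $\mathbb R^N$ in place of $\mathbb H$, the energy (1.4) is uniformly $p$-convex. In that case (LSq) holds for $q=p'$ with a constant independent of $J$ [B-L].

No finite marginal detects the threshold.

**Theorem 2.2.** *Let $p\geq 2$ and $p'\le q\le2$. For every $n$ there is $J_n>2^{-p}$ such that $\nu_n$ satisfies (LSq) for all $0<J<J_n$.*

Hence for $q=p'$ and $2^{-p}\le J<J_5$, condition (C1) holds while (LSq) for $\nu$ fails. The smallness assumption in the equivalence of [Pa1] therefore cannot be removed.

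There is also a sharp threshold on finite graphs.

**Theorem 2.3.** *Let $p\geq 2$ and $p'\le q\le2$. Let $\mathcal G$ be a finite bipartite regular graph of degree $D\geq1$, and let $\nu_{\mathcal G}$ be the probability measure with energy (1.4) on $\mathcal G$. Then $\nu_{\mathcal G}$ satisfies (LSq) if $0<J<2^{1-p}/D$, and does not if $J>2^{1-p}/D$. For $q=p'$ the inequality also fails at $J=2^{1-p}/D$.*

The negative statements rest on the following bound, proved in Section 6.

**Proposition 2.4.** *Suppose that $\nu_{\mathcal G}$, or $\nu$ with $D=2$, satisfies (LSq) with constant $\mathfrak C$. For every $\ell\in(0,2)$ there is $C_\ell$ such that, for all large $R$,*
$$(R-1)^p-C_\ell\le\mathfrak C\Big(\frac pq\,|1-DJ\ell^{p-1}|\,R^{p-1}+C_\ell R^{p/2-1}\Big)^q.\tag{2.1}$$

For the positive statement we cannot use a one site inequality that is uniform in the boundary conditions, since none holds for any $J>0$ (Remark 6.3). We use the martingale decomposition of entropy, as in [L-Y] and [Le], and estimate its terms only after integration against $\nu$.

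Write $\|\cdot\|$ for the norm of $L^q(\nu)$ and $[\,\cdot\,]$ for the norm of $\ell^q(\mathbb Z)$. Put
$$d_i=d(x_i),\qquad M(x)=1+d(x)^{p-1},\qquad M_i=M(x_i).$$
Constants $C$ may change from line to line. They depend on $p,q,J$, on any parameters shown as subscripts and, in finite dimensional statements, on the size of the system.

Let $E_j$ be the conditional expectation under $\nu$ given $(x_k)_{k\le j}$. For a test function $f$ with $\inf f>0$, define $F_j=(E_jf^q)^{1/q}$ and
$$a_j=\|\nabla_jf\|,\qquad b_j=\|\nabla_jF_j\|,$$
$$v_j=\|F_j-F_{j-1}\|,\qquad w_j=\|(F_j-F_{j-1})(M_{j-1}+M_j)\|.$$

**Proposition 2.5.** *If $J<2^{-p}$, then $[b]+[w]\le C[a]$.*

**Proposition 2.6.** *For every $j$,*
$$\nu\Big(F_j^q\log\frac{F_j^q}{F_{j-1}^q}\Big)\le C(b_j^q+w_j^q).$$

These are proved in Sections 4 and 5.

***Proof of Theorem 2.1.*** (a) Replacing $f$ by $(f^2+\epsilon)^{1/2}$ and letting $\epsilon\to0$, we may assume that $\inf f>0$. We have $F_j=f$ for large $j$, and $F_j^q\to\nu f^q$ boundedly in probability as $j\to-\infty$. By telescoping and Propositions 2.6 and 2.5,
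$$\nu\Big(f^q\log\frac{f^q}{\nu f^q}\Big)=\sum_j\nu\Big(F_j^q\log\frac{F_j^q}{F_{j-1}^q}\Big)\le C([b]^q+[w]^q)\le C\nu|\nabla f|^q.$$

(b) Since $J>2^{-p}$, there is $\ell\in(0,2)$ with $2J\ell^{p-1}=1$. The right hand side of (2.1) is then $O(R^{p-2})$, which is impossible.

(c) Here $(p-1)q=p$. Divide (2.1) by $R^p$, let $R\to\infty$, and then let $\ell\to2$. This gives $1\le\mathfrak C(p/q)^q|1-2^pJ|^q$. Both claims follow because $q/p=q-1$. ∎

## 3. U-bound inequalities

We begin with estimates on $P$. Let $k_L(x,y)$ be the density of $P^L(x,\cdot)$ with respect to $\nu_1=\psi^2\mu$. It is symmetric in $x$ and $y$.

**Lemma 3.1.** *For every $J>0$, the function $\psi$ is bounded and locally Lipschitz, and*
$$P(M^q)\le CM^q,\qquad|\log\psi|+|\nabla\log\psi|^q\le CM^q,\qquad\sup_{x\in B_R,\ y\in\mathbb H}k_1(x,y)\le C_R.\tag{3.1}$$
*If $J\le1/3$, then for some $\sigma\in(0,1)$ and all $L\geq1$,*
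$$\big(P(d^{(p-1)q})\big)^{1/q}\le\tfrac56d^{p-1}+C,\tag{3.2}$$
$$\int|k_L(x,y)-1|\,\nu_1(dx)\le C\sigma^LM(y).\tag{3.3}$$

*Proof.* The equation $\lambda\psi(x)=\int e^{-V(x,y)}\psi(y)\mu(dy)$ shows that $\psi$ is bounded and locally Lipschitz, with
$$\nabla\log\psi(x)=-\int\nabla_xV(x,y)\,P(x,dy).\tag{3.4}$$
In particular, $d$ has all moments under $\nu_1$. Restricting the integral to $B_1$ gives $\psi(x)\ge C^{-1}e^{-J(d(x)+1)^p}$. Therefore
$$\int e^{d(y)^p/2}P(x,dy)\le Ce^{J(d(x)+1)^p}.$$
So $Y=\big(d(y)^p-2J(d(x)+1)^p\big)_+$ satisfies $\int e^{Y/2}P(x,dy)\le C$. Since $d(y)\le(2J)^{1/p}(d(x)+1)+Y^{1/p}$, we obtain
$$\big(P(d^r)\big)^{1/r}\le(2J)^{1/p}d+C_r\qquad(r\ge1).\tag{3.5}$$
The first two bounds in (3.1) follow, because $|\nabla_xV(x,y)|\le C(M(x)+M(y))$ and $(p-1)q\ge p$.

The third bound amounts to $e^{-V(x,y)}\le C_R\psi(y)$ for $x\in B_R$. This is clear if $d(x,y)\le1$. Otherwise, take the point at distance $1$ from $x$ on a geodesic to $y$. The unit ball around it lies in $B_{R+2}$, and all its points are within $d(x,y)$ of $y$. Restricting the integral for $\psi(y)$ to this ball proves the bound.

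Now let $J\le1/3$. Then (3.2) follows from (3.5), since $(2/3)^{(p-1)/p}\le\sqrt{2/3}<5/6$. Also $Pd\le\gamma d+C$ with $\gamma<1$, and for every $R$ the measures $P(y,\cdot)$, $y\in B_R$, dominate a common nonzero measure. Under these two conditions, Harris' theorem [H-M] gives
$$\|P^L(y,\cdot)-\nu_1\|_{TV}\le C\sigma^L(1+d(y)).$$
This implies (3.3) by symmetry of $k_L$. ∎

The next lemma uses the integration by parts of [H-Z], with the constant in front of the interaction kept exact. It applies both to $\nu$, with $D=2$, and to $\nu_{\mathcal G}$, with norms taken in $L^q(\nu_{\mathcal G})$. Set
$$\kappa=2^{p-1}DJ.$$

**Lemma 3.2.** *Let $g$ be a bounded, locally Lipschitz function of finitely many spins, and let $U_i=\|g\,d_i^{p-1}\|$. Then*
$$U_i\le\frac\kappa2\Big(U_i+\frac1D\sum_{j\sim i}U_j\Big)+\|\nabla_ig\|+C\|g\|.\tag{3.6}$$

*Proof.* Assume $\|\nabla_ig\|<\infty$. Put $s=(p-1)(q-1)\ge1$ and $H=H^{\{i\}}$. Test (1.2), in the variable $x_i$, against $d_i^s|g|^qe^{-H}$; mollification and a cutoff justify this. Normalise and integrate over the other spins. Since $|\nabla d|=1$ almost everywhere,
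$$\nu\big(|g|^qd_i^s\,\nabla_id_i\cdot\nabla_iH\big)\le q\,\nu\big(|g|^{q-1}d_i^s|\nabla_ig|\big)+(s+K_0)\,\nu\big(|g|^qd_i^{s-1}\big).$$
The triangle inequality and convexity give $d(x_i,x_j)^{p-1}\le2^{p-2}(d_i^{p-1}+d_j^{p-1})$. Hence
$$\nabla_id_i\cdot\nabla_iH\ge p\,d_i^{p-1}-pJ2^{p-2}\sum_{j\sim i}(d_i^{p-1}+d_j^{p-1}).$$
The norm of $|g|^{q-1}d_i^s$ in $L^{q/(q-1)}$ equals $U_i^{q-1}$. By Hölder's inequality and $d^{s-1}\le1+d^s$,
$$pU_i^q\le U_i^{q-1}\Big(pJ2^{p-2}\sum_{j\sim i}(U_i+U_j)+q\|\nabla_ig\|+C\|g\|\Big)+C\|g\|^q.$$
If $U_i\le\|g\|$, then (3.6) is trivial. Otherwise divide by $pU_i^{q-1}$ and use $q\le p$. ∎

A bound of the following form was obtained in [Pa2] for $q=2$ and small coupling.

**Corollary 3.3.** *If $\kappa=2^pJ<1$, then under $\nu$, for all $g$ as above and all $i$,*
$$\|gM_i\|\le C\sum_k\kappa^{|k-i|}\|\nabla_kg\|+C\|g\|.\tag{3.7}$$

*Proof.* Let $\Pi$ be convolution with $(\frac14,\frac12,\frac14)$, and put $c_i=\|\nabla_ig\|+C\|g\|$. Then (3.6) reads $U\le\kappa\Pi U+c$. The sequence $U$ is bounded by stationarity, so $U\le\sum_{n\ge0}\kappa^n\Pi^nc$. The claim follows because $\Pi^n$ is stochastic and $\Pi^n(i,k)=0$ for $n<|k-i|$. ∎

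***Proof of Theorem 2.2.*** Let $J\le1/3$ and let $g$ depend on $x_1,\dots,x_n$. By the Markov property, reversibility and (3.2),
$$U_{n+1}\le\tfrac56U_n+C\|g\|,\qquad U_0\le\tfrac56U_1+C\|g\|.$$
Inserting these in (3.6) gives, for $U=(U_1,\dots,U_n)$,
$$U_i\le\kappa(A_nU)_i+\|\nabla_ig\|+C\|g\|.$$
Here $A_n$ is a nonnegative irreducible matrix that does not depend on $J$. Its row sums are at most $1$, and the first is less than $1$. Its spectral radius $r_n$ is therefore less than $1$.

Put $J_n=\min(1/3,\,2^{-p}/r_n)>2^{-p}$. For $J<J_n$ the matrix $(I-\kappa A_n)^{-1}$ exists and is nonnegative. This gives the U-bound of Theorem 1.1 for $\nu_n$, with $\eta=\sum_iM_i^q$. The remaining hypothesis of that theorem follows from (1.5) and (3.1). ∎

***Proof of Theorem 2.3.*** If $\kappa<1$, then (3.6) gives
$$(1-\kappa)\max_iU_i\le\max_i\|\nabla_ig\|+C\|g\|,$$
and Theorem 1.1 applies with $\eta=\sum_iM_i^q$. The negative statements follow from (2.1) as in Theorem 2.1(b) and (c), with $DJ$ in place of $2J$. ∎

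## 4. q Poincaré type inequality

In this section $J<2^{-p}$, so all of Lemma 3.1 is available. We first bound $[b]+[w]$ in terms of $[a]+[v]$. We then prove the Poincaré type inequality $[v]\le C[a]$.

Two elementary inequalities are used repeatedly. For $\alpha,\beta\ge0$,
$$|\alpha-\beta|\max(\alpha,\beta)^{q-1}\le|\alpha^q-\beta^q|\le q|\alpha-\beta|\max(\alpha,\beta)^{q-1}.\tag{4.1}$$
For a conditional expectation $E$ and $g,h\ge0$, Minkowski's inequality gives
$$\big|(Eg^q)^{1/q}-(Eh^q)^{1/q}\big|^q\le E|g-h|^q.\tag{4.2}$$

The first lemma is the usual sweeping out computation (compare [Z2], [B-Z], [Pa1]).

**Lemma 4.1.** *We have $\nabla_kF_j=0$ for $k>j$, $\|\nabla_kF_j\|\le a_k$ for $k<j$, and*
$$b_j\le a_j+Cw_{j+1}.\tag{4.3}$$
*The sequences $a,b,v,w$ belong to $\ell^q$.*

*Proof.* Each $F_j$ is a bounded, locally Lipschitz function of finitely many spins $x_k$ with $k\leq j$. For $k<j$ the operators $\nabla_k$ and $E_j$ commute. Thus $\nabla_kF_j=F_j^{1-q}E_j(f^{q-1}\nabla_kf)$, and Hölder's inequality gives $|\nabla_kF_j|^q\le E_j|\nabla_kf|^q$.

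For $k=j$, differentiate $F_j^q=E_jF_{j+1}^q$ and use (3.4):
$$\nabla_j(F_j^q)=E_j\nabla_j(F_{j+1}^q)-E_j\big((F_{j+1}^q-F_j^q)\nabla_jV(x_j,x_{j+1})\big).$$
Since $E_j\max(F_j,F_{j+1})^q\le2F_j^q$, (4.1) and Hölder's inequality yield
$$|\nabla_jF_j|\le\big(E_j|\nabla_jF_{j+1}|^q\big)^{1/q}+2\big(E_j|(F_{j+1}-F_j)\nabla_jV(x_j,x_{j+1})|^q\big)^{1/q}.$$
This proves (4.3).

All four sequences vanish for large $j$, and $a$ has finite support. As $j\to-\infty$, (3.3) gives $|F_j^q-\nu f^q|\le C_f\sigma^{|j|}M_j$. Since $\inf f>0$, the sequences $v$ and $w$ decay exponentially. So does $b$, by (4.3). ∎

Set $S=[a]+[v]$, which is finite.

**Lemma 4.2.** *We have $[b]+[w]\le CS$. Moreover, for all $L\ge1$ and $h\in\mathbb Z$,*
$$\Big(\sum_j\|(F_{j+L}-F_{j-1})M_{j+h}\|^q\Big)^{1/q}\le CLS.\tag{4.4}$$

*Proof.* For $l<r$, apply (3.7) to $F_r-F_l$. By Lemma 4.1,
$$\|(F_r-F_l)M_i\|\le C\Big(\sum_k\kappa^{|k-i|}a_k+\kappa^{|l-i|}b_l+\kappa^{|r-i|}b_r+\sum_{l<k\le r}v_k\Big).\tag{4.5}$$
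The sequence $b$ enters only at the endpoints $l$ and $r$, which we now move far from $i$.

Let $G=F_{j+L}-F_{j-L}$. By (4.2),
$$|F_j-F_{j-L}|^q\le E_j|G|^q,\qquad|F_{j-1}-F_{j-L}|^q\le E_{j-1}|G|^q.$$
Together with $E_{j-1}M_j^q\le CM_{j-1}^q$, this gives $w_j\le C\|G(M_{j-1}+M_j)\|$. Apply (4.5) and take $\ell^q$ norms:
$$[w]\le C\big([a]+\kappa^L[b]+L[v]\big),$$
with $C$ independent of $L$. By (4.3), $[b]\le[a]+C[w]$. For one sufficiently large $L$ the term $\kappa^L[b]$ can therefore be absorbed, and $[b]+[w]\le CS$.

Now (4.4), for arbitrary $L$, follows from (4.5) by taking $\ell^q$ norms. ∎

**Lemma 4.3.** *Let $\Lambda=\{j,\dots,j+L-1\}$ and $\epsilon>0$. For every bounded, locally Lipschitz function $G$ of finitely many spins,*
$$\|G-\mathbb E^\Lambda G\|\le C_{L,\epsilon}\sum_{k\in\Lambda}\|\nabla_kG\|+\epsilon\sum_{k=j-1}^{j+L}\|GM_k\|.$$

*Proof.* Fix $r\geq1$ and let $A=\{d_{j-1}\le r,\ d_{j+L}\le r\}$. Then
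$$\|(G-\mathbb E^\Lambda G)1_{A^c}\|\le2\|G1_{A^c}\|\le2r^{1-p}\big(\|GM_{j-1}\|+\|GM_{j+L}\|\big).$$
Uniformly on $A$, the density of $\mathbb E^\Lambda$ is at most $C_{r,L}\exp(-\sum_{k\in\Lambda}d_k^p)$, and it is bounded below on compact sets. Choose $r'\ge r$ such that $Q=B_{r'}^\Lambda$ satisfies $\mathbb E^\Lambda(Q^c)\le r^{(1-p)q}$ on $A$.

Bound $\mathbb E^\Lambda|G-\mathbb E^\Lambda G|^q$ by the integral of $|G(x)-G(x')|^q$ against $\mathbb E^\Lambda\otimes\mathbb E^\Lambda$. On $Q\times Q$ use the Poincaré inequality for Lebesgue measure. On $A$ this gives
$$\mathbb E^\Lambda|G-\mathbb E^\Lambda G|^q\le C_{r,L}\sum_{k\in\Lambda}\mathbb E^\Lambda|\nabla_kG|^q+2^q\,\mathbb E^\Lambda\big(|G|^q(1_{Q^c}+r^{(1-p)q})\big).$$
The last term is at most $2^{q+1}r^{(1-p)q}\sum_{k\in\Lambda}\mathbb E^\Lambda|GM_k|^q$. Integrate against $\nu$ and take $r$ large. ∎

***Proof of Proposition 2.5.*** By Lemma 4.2 it suffices to prove $[v]\le C[a]$. Fix $R,L\ge1$ and $\epsilon>0$. With $\Lambda$ as in Lemma 4.3, put
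$$g=F_{j+L},\qquad G_j=g-F_{j-1},\qquad\tilde g=(\mathbb E^\Lambda g^q)^{1/q},\qquad\tilde F=(E_j\tilde g^q)^{1/q}.$$
Splitting according to whether $d_{j-1}>R$, we have
$$v_j\le R^{1-p}w_j+\|F_j-\tilde F\|+\|(\tilde F-F_{j-1})1_{\{d_{j-1}\le R\}}\|.\tag{4.6}$$

*The second term.* Applying (4.2) twice,
$$\|F_j-\tilde F\|\le\|g-\tilde g\|\le2\|g-\mathbb E^\Lambda g\|=2\|G_j-\mathbb E^\Lambda G_j\|.$$
Lemmas 4.1 and 4.3 then give
$$\|F_j-\tilde F\|\le C_{L,\epsilon}\sum_{k\in\Lambda}a_k+2\epsilon\sum_{k=j-1}^{j+L}\|G_jM_k\|.\tag{4.7}$$

*The third term.* Fix $(x_k)_{k<j}$ with $x':=x_{j-1}\in B_R$, and write $c=F_{j-1}$. Then $\tilde g$ is a function of $y=x_{j+L}$ alone, and $\tilde F$ is a function of $x=x_j$ alone. They satisfy
$$\tilde F(x)^q=\int\tilde g(y)^qk_L(x,y)\,\nu_1(dy),\qquad c^q=\int\tilde g(y)^qk_{L+1}(x',y)\,\nu_1(dy).$$
Put $\Gamma(x,y)=k_L(x,y)-k_{L+1}(x',y)$, whose integral against $\nu_1(dy)$ is zero. Then
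$$\tilde F^q-c^q=\int(\tilde g^q-c^q)\,\Gamma\,\nu_1(dy),\qquad\int\max(\tilde g,c)^q|\Gamma|\,\nu_1(dy)\le4\max(\tilde F,c)^q.$$
Both halves of (4.1) and Hölder's inequality now give
$$|\tilde F(x)-c|^q\le C\int|\tilde g(y)-c|^q\,|\Gamma(x,y)|\,\nu_1(dy).\tag{4.8}$$

Let $I(y)=\int|\Gamma(x,y)|P(x',dx)$ and $\gamma(y)=\int|k_L(x,y)-1|P(x',dx)$. By (3.1) and (3.3), $\gamma(y)\le C_R\sigma^LM(y)$. Since $k_{L+1}(x',y)=\int k_L(x,y)P(x',dx)$, we have
$$|k_{L+1}(x',y)-1|\le\gamma(y),\qquad I(y)\le2\min\big(\gamma(y),\,k_{L+1}(x',y)\big).$$
Considering the cases $\gamma\le\frac12$ and $\gamma>\frac12$ shows that $I(y)\le4\gamma(y)k_{L+1}(x',y)$. Integrating (4.8) against $P(x',dx)$ therefore gives
$$E_{j-1}|\tilde F-c|^q\le C_R\sigma^LE_{j-1}\big(|\tilde g-c|^qM_{j+L}\big).$$
By (4.2), $|\tilde g-c|^q\le\mathbb E^\Lambda|G_j|^q$. As $M\le M^q$, we conclude that
$$\|(\tilde F-F_{j-1})1_{\{d_{j-1}\le R\}}\|\le C_R\sigma^{L/q}\|G_jM_{j+L}\|.\tag{4.9}$$

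*Summation.* Insert (4.7) and (4.9) in (4.6), take $\ell^q$ norms and use Lemma 4.2:
$$[v]\le C\big(R^{1-p}+C_RL\sigma^{L/q}+\epsilon L^2\big)\big([a]+[v]\big)+C_{L,\epsilon}[a].$$
Choose $R$, then $L$, then $\epsilon$, so that the coefficient of $[a]+[v]$ is at most $\frac12$. Since $[v]<\infty$, it follows that $[v]\le C[a]$. ∎

## 5. (LSq) type inequality

***Proof of Proposition 2.6.*** Fix $(x_k)_{k<j}$ and put $u=F_j-F_{j-1}$ and $N=E_{j-1}|u|^q$. We may assume $N>0$. We first check a variant of Rothaus' lemma ([R], [B-Z]):
$$E_{j-1}\Big(F_j^q\log\frac{F_j^q}{F_{j-1}^q}\Big)\le C\,E_{j-1}\Big(|u|^q\log\frac{|u|^q}N\Big)+CN.\tag{5.1}$$
By homogeneity, assume $F_{j-1}=1$, so that $N\le2$. The left hand side is then $E_{j-1}\Phi((1+u)^q)$, where $\Phi(t)=t\log t-t+1$. Since $\Phi$ vanishes to second order at $1$ and $q\le2$,
$$\Phi((1+u)^q)\le C|u|^q(1+\log_+|u|^q)\qquad(u\ge-1).$$
Moreover,
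$$|u|^q\log_+|u|^q\le|u|^q\log\frac{|u|^q}N+\frac Ne+|u|^q\log2.$$
These two bounds prove (5.1).

Let $\rho$ be the Lebesgue density of $P(x_{j-1},\cdot)$. By (3.1),
$$|\log\rho|+|\nabla_j\log\rho|^q\le C(M_{j-1}+M_j)^q.$$
Apply (1.3) to $u\rho^{1/q}$ as a function of $x_j$. Since $\nabla_ju=\nabla_jF_j$,
$$E_{j-1}\Big(|u|^q\log\frac{|u|^q}N\Big)\le CE_{j-1}|\nabla_jF_j|^q+CE_{j-1}\big(|u|^q(M_{j-1}+M_j)^q\big).$$
Insert this in (5.1) and integrate against $\nu$. ∎

## 6. Proof of Proposition 2.4

The estimate of the interaction in Lemma 3.2 is sharp only if two spins can be almost twice as far from each other as from $e$, while each pulls the other directly away from $e$. In Euclidean space this is impossible. In $\mathbb H$ it happens.

**Lemma 6.1.** *For every $\ell\in(0,2)$ there are $\xi,\zeta\in\mathbb H$, with $\xi$, $\zeta$ and $\zeta^{-1}\xi$ off the centre, such that*
$$d(\xi)=d(\zeta)=1,\qquad d(\xi,\zeta)=\ell,$$
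$$(\nabla d)(\zeta^{-1}\xi)=-\nabla d(\xi),\qquad(\nabla d)(\xi^{-1}\zeta)=-\nabla d(\zeta).\tag{6.1}$$

*Proof.* For $\theta\in(0,\pi/2)$, consider the equation
$$m(\theta)=\sin2\beta+2\sin^2\!\beta\;m(\Theta),\qquad\Theta=\theta+\beta+\frac\pi2,\tag{6.2}$$
in the unknown $\beta\in(0,\frac\pi2-\theta)$. The right hand side runs from $0$ to $+\infty$. On $[\pi/2,\pi)$ we have $m>0$ and $m'=2-2m\cot\ge2$. The derivative of the right hand side in $\beta$ is therefore at least $2\cos2\beta+4\sin^2\beta=2$. So (6.2) has a unique solution, which depends continuously on $\theta$.

The map $\iota(z,t)=(-\bar z,-t)$ is an involutive isometric automorphism of $\mathbb H$. Put
$$\xi=\big(e^{\mathrm i(\beta-\pi/2)},\ \tfrac14m(\theta)\big),\qquad\zeta=\iota(\xi).$$
By the group law and (6.2),
$$\zeta^{-1}\xi=\Big(2\sin\beta,\ \frac{m(\theta)-\sin2\beta}2\Big)=\big(2\sin\beta,\ \sin^2\!\beta\;m(\Theta)\big).$$
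Thus the angles in (1.1) are $\theta$ for $\xi$ and $\Theta$ for $\zeta^{-1}\xi$, and
$$(\nabla d)(\zeta^{-1}\xi)=e^{\mathrm i\Theta}=-e^{\mathrm i(\theta+\beta-\pi/2)}=-\nabla d(\xi).$$
Applying $\iota$ gives $d(\zeta)=d(\xi)$ and the second identity in (6.1). Also,
$$\ell(\theta):=\frac{d(\xi,\zeta)}{d(\xi)}=\frac{2\Theta\sin\beta}{\sin\Theta}\cdot\frac{\sin\theta}\theta.$$

As $\theta\to0$, (6.2) gives $\pi\sin^2\beta\le m(\theta)\to0$. Hence $\beta\to0$, $\Theta\to\pi/2$ and $\ell(\theta)\to0$.

As $\theta\to\pi/2$, we have $\beta\to0$ and $\Theta\to\pi$. By (6.2), $2\sin^2\!\beta\;m(\Theta)\to\pi/2$, while $m(\Theta)\sin^2\Theta\to\pi$. Hence $\sin\beta/\sin\Theta\to\frac12$ and $\ell(\theta)\to2$.

By continuity, $\ell(\theta)$ takes every value in $(0,2)$. A dilation makes $d(\xi)=1$ and preserves (6.1). ∎

We next concentrate a test function near a dilated critical point of the energy. This is the device used in [H-Z] for smooth norms.

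**Lemma 6.2.** *Let $e^{-W}dx$ be a probability measure on $\mathbb H^n$, with $W$ locally Lipschitz, that satisfies (LSq) with constant $\mathfrak C$. Let $y\in\mathbb H^n$, $0<\tau\le1$ and $Q=\prod_iy_iB_\tau$. Then*
$$\inf_QW-n\log|B_1|\le\mathfrak C\sum_{i=1}^n\Big(\frac{C_0}\tau+\frac1q\operatorname*{ess\,sup}_Q|\nabla_iW|\Big)^q,$$
*where $C_0$ depends only on $q$.*

*Proof.* Fix a smooth $\chi\ge0$ supported in $B_1$ with $\int\chi^qdx=1$, and let $C_0^q=\int|\nabla\chi|^qdx$. Put
$$u(x)=\prod_i\tau^{-4/q}\chi\big(\delta_{1/\tau}(y_i^{-1}x_i)\big),\qquad f=ue^{W/q}.$$
Then $\int f^qe^{-W}dx=1$. By Jensen's inequality, the entropy of $f^q$ is
$$\int u^q\log u^q\,dx+\int u^qW\,dx\ge-\log|Q|+\inf_QW.$$
The gradient term is $\sum_i\int|\nabla_iu+q^{-1}u\nabla_iW|^qdx$. Minkowski's inequality completes the proof. ∎

***Proof of Proposition 2.4.*** Take $\xi,\zeta$ from Lemma 6.1. Put $y_i=\delta_R\xi$ on one class of the bipartition and $y_i=\delta_R\zeta$ on the other. Choose $\tau=R^{1-p/2}\le1$.

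The function
$$\nabla_iH^{\{i\}}=p\,d(x_i)^{p-1}\nabla d(x_i)+pJ\sum_{j\sim i}d(x_i,x_j)^{p-1}(\nabla d)(x_j^{-1}x_i)$$
is homogeneous of degree $p-1$ under dilations. It is smooth near the alternating configuration with $R=1$, where by (6.1) its modulus is $p|1-DJ\ell^{p-1}|$. If $x_k\in y_kB_\tau$, then $\delta_{1/R}x_k$ is within Euclidean distance $O(\tau/R)$ of $\xi$ or $\zeta$. For such configurations and large $R$, therefore,
$$|\nabla_iH^{\{i\}}|\le p|1-DJ\ell^{p-1}|R^{p-1}+C_\ell R^{p/2-1}.\tag{6.3}$$

For $\nu_{\mathcal G}$, with $n$ vertices, we have $\nabla_iW=\nabla_iH^{\{i\}}$ and $\inf_QW\ge n((R-1)^p-C)$. Since $1/\tau=R^{p/2-1}$, Lemma 6.2 gives (2.1).

For $\nu$, each marginal $\nu_n$ satisfies (LSq) with the same constant $\mathfrak C$. By (1.5) and the boundedness of $\psi$, again $\inf_QW\ge n((R-1)^p-C)$, with $C$ independent of $n$. The bound (6.3) applies to $\nabla_iW$ for $1<i<n$. By (3.1), the two end sites contribute at most $C_R\mathfrak C$ in Lemma 6.2, independently of $n$. Dividing by $n$ and letting $n\to\infty$ gives (2.1). ∎

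**Remark 6.3.** For no $J>0$ does $\mathbb E^{\{i\}}$ satisfy (LSq) uniformly in the boundary conditions.

To see this, let $x_*=(1,0)$. By (1.1) there is $c=(z,t)$ with $z\ne0$, $t\neq0$, $\nabla d(c)=-1$ and $2Jd(c)^{p-1}=1$. Put $\omega=x_*c^{-1}$ and $h(x)=d(x)^p+2Jd(\omega,x)^p$. Then $\nabla h(x_*)=0$ but $\partial_th(x_*)\ne0$. So $h(x')<h(x_*)$ for some $x'$.

Give both neighbours of $i$ the value $\delta_R\omega$, and take $Q=(\delta_Rx_*)B_\tau$ with $\tau=R^{1-p/2}$. Bounding the partition function below by its part over $(\delta_Rx')B_1$ shows that
$$\inf_QW\ge\big(h(x_*)-h(x')\big)R^p-O(R^{p-1}).$$
On $Q$ we have $|\nabla W|=O(R^{p/2-1})$, as in (6.3). By Lemma 6.2, the (LSq) constant tends to infinity with $R$.

## 7. Conclusion

For conjugate exponents, the chain (1.4) satisfies (LSq) exactly when $J<2^{-p}$. The threshold is not an equilibrium phase transition, since the transfer operator has a simple isolated leading eigenvalue for every $J$. It comes from the geometry of $\mathbb H$: above $2^{-p}$ there are configurations of arbitrarily large energy per site at which every horizontal derivative of the energy vanishes.

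We have not determined whether the spectral gap inequality survives above the threshold, or whether (LSq) holds at $J=2^{-p}$ when $q>p'$. Theorem 2.3 suggests the value $2^{-p}/N$ on $\mathbb Z^N$, but the argument of Section 4 is confined to one dimension.
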